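# A Sharp Threshold for Realizing the Gaussian Mechanism by Single-Message Shuffling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study what the analyzer learns besides the mean when $n$ users each send one shuffled report about a vector in the $d$-dimensional unit ball. Such protocols can nearly match the error and the privacy profile of the central Gaussian mechanism. That mechanism, however, releases only a noisy mean, while shuffled reports can expose the distribution of the inputs. We determine when this difference can be removed. For $d\log n=o(n)$, a protocol can match the error of the Gaussian mechanism with covariance $\sigma^2I_d/n$, with a transcript that can be simulated from that mechanism's output, if and only if $\sigma\to\infty$ and
$$\sigma^2\ge(1-o(1))\,d\,(1-n^{-2/d}).$$
Below this threshold, in growing dimension, every protocol lets the analyzer distinguish two datasets with the same mean almost perfectly. Above it, an explicit unbiased mechanism admits the simulation and also matches the Gaussian privacy profile.

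## 1 Introduction

Differential privacy (DP) limits what a release reveals about one individual. In the central model, a trusted curator also controls what is revealed about the population: a curator who publishes a noisy mean discloses no other statistic. The shuffle model [2] replaces the curator by an anonymizing channel. The analyzer then sees every randomized report and can compute whatever it likes from them.

We consider mean estimation over the unit ball with one message per user. Takagi and Liew [13] proved a Gaussian limit correspondence for this problem. In the high privacy regime, their blanket-mixed Gaussian mechanism (BMG) has asymptotically the same mean squared error (MSE) and privacy profile as the central Gaussian mechanism. This does not make the two releases interchangeable. The shuffled reports of BMG also reveal, for example, the second moment of the data.

We therefore ask whether the correspondence can hold for the entire transcript. *Can a single-message protocol be as accurate as the Gaussian mechanism and reveal nothing more than it does?*

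The answer is governed by the noise level
$$\sigma_*^2:=d\,(1-n^{-2/d}),$$
which is asymptotic to $d$ when $d\ll\log n$ and to $2\log n$ when $d\gg\log n$. Below $\sigma_*$, accuracy forces the analyzer to learn more than the mean. Above $\sigma_*$, provided $\sigma\to\infty$, a clipped linear randomizer suffices. By comparison, BMG fails for every $\sigma=o(n^{1/4})$ at which the error vanishes.

### 1.1 Related Work and Contributions

**Gaussian limits of shuffling.** The closest work is [13], which builds on the shuffle index of [12]. Shvets [10] obtains Gaussian limits for neighboring datasets under a fixed finite-alphabet randomizer. These results compare datasets that differ in one record. We need one simulator for all datasets, including pairs that share a mean but no record.

**Secure summation.** Indistinguishability of inputs with equal sums is the security notion of Ishai, Kushilevitz, Ostrovsky and Sahai [8]. Ghazi, Manurangsi, Pagh and Velingker [5] give nearly tight bounds on the number of messages it requires for exact summation over a finite field. We allow only one message and ask how much error the same notion requires. To our knowledge, this trade-off has not been studied.

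**Techniques.** Our lower bound combines a linearity test, in the spirit of Blum, Luby and Rubinfeld [3], with the van Trees argument [14]. Our randomizer is of a familiar type, a random direction with a randomized sign, as in Duchi, Jordan and Wainwright [4]. Its analysis uses the permutation-mixture bound of Han and Niles-Weed [7] and the Bernoulli factories of Nacu and Peres [9]. Localizing with a pilot estimate is standard in asymptotic equivalence [6]. Our accounting of Gaussian information is a matrix analogue of fully adaptive Gaussian composition [11].

**Contributions.**

- We characterize, with the sharp constant, when single-message shuffling realizes the Gaussian mechanism. The lower bound covers biased analyzers and randomizers that depend on $n$.
- We show that in growing dimension, the least possible leakage beyond the mean drops from $1-o(1)$ to $\Theta(\sigma^{-2})$ as $\sigma$ crosses $\sigma_*$.
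- We give a mechanism that attains the threshold, with a simulator that works up to nearly linear dimension.

## 2 Preliminaries

### 2.1 Notations

Let $\mathbb B$ be the closed Euclidean unit ball of $\mathbb R^d$, and let $\bar x$ be the mean of a dataset $x_{1:n}\in\mathbb B^n$. Logarithms are natural, and limits are taken as $n\to\infty$. Both $d$ and $\sigma$ may depend on $n$. **We assume $d\log n=o(n)$ throughout.** This is equivalent to requiring that the threshold error $d\sigma_*^2/n$ vanish.

The vector $U$ is uniform on the unit sphere, $V=\sqrt d\,U$ has law $\mu$, and $\xi$ is the first coordinate of $V$. We have $\mathbb E VV^\top=I_d$, and the even moments of $\xi$ are at most those of a standard Gaussian. In particular, $\mathbb E\xi^4\le3$ and $\Pr(|\xi|>t)\le2e^{-t^2/2}$.

We write TV for total variation distance and $\Delta(P,Q)=\int(p-q)^2/(p+q)$, with $0/0=0$. The divergence $\Delta$ is jointly convex.

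### 2.2 Single-message Shuffling

A local randomizer $\mathcal R$ is given by jointly measurable densities $\mathcal R_x(y)$, $x\in\mathbb B$, with respect to a $\sigma$-finite measure. Users independently draw $Y_i\sim\mathcal R_{x_i}$. The transcript $\mathcal M(x_{1:n})$ lists these messages in uniformly random order. A protocol consists of $\mathcal R$ and an analyzer $\mathcal A$, both of which may depend on $n$. Its error is
$$\mathsf{Err}_n=\sup_{x_{1:n}}\mathbb E\|\mathcal A(\mathcal M(x_{1:n}))-\bar x\|^2 .$$

**Definition 2.1 (Leakage beyond the mean).**
$$\mathsf{Leak}_n(\mathcal R)=\sup\{\mathrm{TV}(\mathcal M(x_{1:n}),\mathcal M(x'_{1:n})):\bar x=\bar x'\}.$$

### 2.3 Differential Privacy

As in [13], neighboring datasets differ by exchanging one record with a symbol $\perp$, which contributes zero to the mean. The privacy profile $\delta_{\mathcal M}(\varepsilon)$ is the supremum of $\int(p-e^\varepsilon q)_+$ over output densities $p,q$ of neighbors. The central Gaussian mechanism is
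$$\mathsf{GM}(\sigma)(x_{1:n})\sim\mathcal N(\bar x,\sigma^2I_d/n).$$
Its MSE is $d\sigma^2/n$.

### 2.4 Known Results

**Lemma 2.2** ([7, Theorem 1.2]). Let $P_1,\dots,P_n$ belong to a family $\mathcal P$ and have average $\bar P$. Let $\mathbb P$ be the law of independent draws from them, listed in uniformly random order. Suppose that $\mathbb E_{P\sim\rho}\,\chi^2(P\|\mathbb E_{P'\sim\rho}P')\le\beta$ for every prior $\rho$ on $\mathcal P$. Then $\chi^2(\mathbb P\|\bar P^{\otimes n})\le10\sum_{\ell=2}^n\beta^\ell$.

**Lemma 2.3** ([9, Theorem 2 and Proposition 21]). Let $I\subset(0,1)$ be a closed interval and let $f:I\to(0,1)$ be real analytic. Some algorithm turns independent coins of unknown bias $p\in I$ into a coin of bias $f(p)$. The number of coins it uses has exponential tails, uniformly over $I$.

**Lemma 2.4** ([1]). For i.i.d. positive semidefinite $d\times d$ matrices $X_i$ and $c>0$,
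$$\Pr\Big(\Big\|\sum_{i\le n}X_i\Big\|\ge t\Big)\le d\,e^{-ct}\,\|\mathbb Ee^{cX_1}\|^n .$$

## 3 Realizing the Gaussian Mechanism

We first state the main results. We then reduce the lower bounds to a property of one message and examine BMG. Proofs are in Appendix A.

### 3.1 Main Result

**Problem formulation.**

**Definition 3.1.** $\mathsf{GM}(\sigma)$ is *realizable* if, for every $\eta>0$, there are protocols and Markov kernels $\mathsf{Sim}_n$ such that $\mathsf{Err}_n\le(1+\eta)d\sigma^2/n$ for all large $n$ and
$$\sup_{x_{1:n}}\mathrm{TV}\big(\mathcal M(x_{1:n}),\ \mathsf{Sim}_n(\mathsf{GM}(\sigma)(x_{1:n}))\big)\to0 .$$

**The correspondence for transcripts.**

**Theorem 3.2.** $\mathsf{GM}(\sigma)$ is realizable if and only if
$$\sigma\to\infty\qquad\text{and}\qquad\liminf\sigma/\sigma_*\ge1 .$$
In that case the protocols can be chosen unbiased and such that $\delta_{\mathcal M}(\varepsilon_n)\le\delta_{\mathsf{GM}(\sigma)}(\varepsilon_n)$ for all large $n$, whenever $\sqrt n\,\sigma\varepsilon_n\to\infty$ and $\sigma\varepsilon_n\to0$.

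The next theorem explains both conditions. Let $\mathsf{Leak}^\star_n(\sigma)$ be the infimum of $\mathsf{Leak}_n$ over all protocols with $\mathsf{Err}_n\le d\sigma^2/n$. No privacy or unbiasedness constraint is imposed.

**Theorem 3.3.** Fix $\eta\in(0,1)$.

(a) If $d\to\infty$ and $\sigma\le(1-\eta)\sigma_*$, then $\mathsf{Leak}_n^\star(\sigma)\to1$.

(b) If $\sigma\ge(1+\eta)\sigma_*$, then $\mathsf{Leak}_n^\star(\sigma)=O_\eta(\sigma^{-2})$.

(c) If $\sigma\ge1$ and $\sigma^6+d\sigma^2=o(n)$, then $\mathsf{Leak}_n^\star(\sigma)=\Omega(\sigma^{-2})$.

### 3.2 Reduction to Nearly Affine Randomizers

For intuition, suppose that $x\mapsto\mathcal R_x$ is exactly affine, so $\mathcal R_x(y)=\mathcal R_0(y)(1+\langle a_y,x\rangle)$. Positivity on $\mathbb B$ forces $\|a_y\|\le1$. The Fisher information at the origin then has trace at most one, which corresponds to $\sigma^2\ge d$. However, $n$ messages cannot detect a failure of affinity on much less than a $1/n$ fraction of the sphere. The threshold marks the caps of that measure.

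**Lemma 3.4.** Fix $\alpha\in(0,1)$.

(i) If $\tau^2\ge(1+\alpha)\sigma_*^2$, then $n\,\mathbb E[\xi^4\mathbf 1\{|\xi|>\tau\}]\to0$.

(ii) If $d\ge3$ and $\tau=(1-\alpha)\sigma_*$, then $n\Pr(\xi\ge\tau)\to\infty$.

We make this argument rigorous in three steps. First, leakage bounded away from one forces approximate affinity.

**Lemma 3.5.** Let $n\ge2$ and $\mathsf{Leak}_n<1$, and put $\kappa=12/(n(1-\mathsf{Leak}_n))$. If $z_1,\dots,z_4\in\mathbb B$ satisfy $z_1+z_2=z_3+z_4$, then
$$\Delta\Big(\tfrac12(\mathcal R_{z_1}+\mathcal R_{z_2}),\ \tfrac12(\mathcal R_{z_3}+\mathcal R_{z_4})\Big)\le\kappa .$$

Second, approximate affinity limits the information in one message. Define
$$J=\sup_{r>0,\ \|x_0\|+r\le1}\mathbb E\big\|\mathbb E[U\mid Y]\big\|^2,\qquad\text{where } Y\mid U\sim\mathcal R_{x_0+rU},$$
and let $v_*=\frac12\sup_{x,x'}\Delta(\mathcal R_x,\mathcal R_{x'})$.

**Lemma 3.6.** With $\kappa$ as above, for $d\ge8$ and $0<\tau<\sqrt d$,
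$$\sqrt J\le\frac1{\tau\sqrt d}\left(1+\sqrt{\frac{800\,\kappa}{\Pr(\xi\ge\tau)}}\right)+\sqrt{6\kappa}.\tag{1}$$
For every $d$,
$$\sqrt J\le\sqrt{10v_*/d}+\sqrt{6\kappa}.\tag{2}$$

The constants here do not depend on $d$. This matters because a polynomial loss in $d$ would move the threshold when $d=n^{\Omega(1)}$.

Third, $J$ bounds the accuracy of every analyzer.

**Lemma 3.7.** For every integer $k\ge2$ and every $r\in(0,1)$,
$$\big(\sqrt{\mathsf{Err}_n}+n^{-1/2}\big)^2\ge\frac{(k-1)d}{k(d+2k)}\left(\frac{nJ}{(1-r)^2}+\frac1{r^2}\right)^{-1}.$$

### 3.3 Leakage of Existing Mechanisms

BMG [13] sends $Y\sim\gamma\,\mathcal N(0,\sigma_0^2I_d)+(1-\gamma)\,\mathcal N(x,\sigma_0^2I_d)$, and its analyzer averages $Y/(1-\gamma)$. The case $\gamma=0$ is the Gaussian local randomizer.

**Proposition 3.8.** Suppose that $\sigma^4+d\sigma^2=o(n)$. For any parameters with $\mathsf{Err}_n\le d\sigma^2/n$, BMG has $\mathsf{Leak}_n\to1$.

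In particular, when $d$ and $\sigma$ are fixed as in [13], the leakage of BMG tends to one. By Theorem 3.3, the optimum in that regime is $\Theta(\sigma^{-2})$ for $\sigma^2\ge2d$.

## 4 Clipped Linear Mechanism

### 4.1 Mechanism

The parameters are a scale $\lambda>0$ and a clipping level $b\in(0,1)$. Put $\tau=b\lambda$. Let $u_x(v)$ be $\langle x,v\rangle/\lambda$ clipped to the interval $[-b\|x\|,b\|x\|]$, and set $u_\perp=0$.

> **Algorithm 1.** On input $x\in\mathbb B\cup\{\perp\}$:
> 1. Draw $V\sim\mu$.
> 2. Draw $B\in\{-1,1\}$ with mean $u_x(V)$.
> 3. Send $Y=BV$.

Since $u_x$ is odd, $\mathcal R_x$ has density $1+u_x$ with respect to $\mu$. The randomizer therefore satisfies pure local DP with parameter $\log\frac{1+b}{1-b}$.

**Unbiased estimator.** Define
$$\omega=\mathbb E[\xi^2\mathbf 1\{|\xi|>\tau\}],\qquad c_\tau=\mathbb E[\,|\xi|\min(|\xi|,\tau)\,]\in[1-\omega,1].$$
Rotational symmetry gives $\mathbb EY=c_\tau x/\lambda$. The average of $\lambda Y_i/c_\tau$ is thus unbiased. Because $\|Y\|^2=d$, its worst-case error is
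$$\mathsf{Err}_n=\frac{d\lambda^2}{c_\tau^2\,n}.\tag{3}$$

### 4.2 Analysis

The transcript is close to an i.i.d. sample whose law depends only on the mean.

**Proposition 4.1.** With $\beta=1/((1-b)\lambda^2)$, every dataset satisfies
$$\mathrm{TV}\big(\mathcal M(x_{1:n}),\mathcal R_{\bar x}^{\otimes n}\big)\le\sqrt5\,\beta+\sqrt{2n\omega\beta}.$$

That sample can be generated from a Gaussian observation with almost the same accuracy.

**Proposition 4.2.** Fix $b\in(0,1)$ and $\zeta>0$, and let $\lambda^2=(1+\zeta)\sigma^2\to\infty$. If $n\Pr(|\xi|>\tau)\to0$, there are kernels $\mathsf{Sim}_n$ with
$$\sup_{\theta\in\mathbb B}\mathrm{TV}\big(\mathsf{Sim}_n(\mathcal N(\theta,\sigma^2I_d/n)),\ \mathcal R_\theta^{\otimes n}\big)\to0 .$$

The simulator obtains each sign from a stopped Brownian motion. The stopping rule gives the sign exactly the required mean, so approximation errors do not accumulate over the $n$ messages.

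A simulation error of $o(1)$ is too coarse to transfer a small $\delta$, so we prove DP directly.

**Proposition 4.3.** Fix $b\in(0,1)$ and $\zeta>0$, and let $\lambda^2=(1+\zeta)\sigma^2\to\infty$. If $\sqrt n\,\sigma\varepsilon_n\to\infty$ and $\sigma\varepsilon_n\to0$, then $\delta_{\mathcal M}(\varepsilon_n)\le\delta_{\mathsf{GM}(\sigma)}(\varepsilon_n)$ for all large $n$.

## 5 Discussion

**On the strength of the simulation.** Realizability implies that every test on the transcript can be reproduced, up to vanishing error, from the curator's noisy mean. This includes tests of population properties, which DP is not designed to hide. The guarantee is statistical, and we do not claim that the simulator is efficient. By Theorem 3.3(c), its error cannot be cryptographically small near the threshold.

**On the model.** The lower bounds use the model of [13], with a common randomizer and independent private coins. They do not cover shared randomness or user-dependent randomizers. Theorem 3.2 includes bounded $d$, but we prove the stronger conclusion of Theorem 3.3(a) only for $d\to\infty$.

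## 6 Conclusion

The Gaussian limit correspondence extends from error and privacy profile to the whole transcript exactly when $\sigma$ diverges and $\sigma^2$ is asymptotically at least $d(1-n^{-2/d})$. It remains open to describe the leakage inside the critical window and to determine whether shared randomness lowers the threshold.

## A Missing Proofs

### A.1 Lemma 3.4

Put $t=1-n^{-2/d}$, so that $\sigma_*^2=dt$. For $d\ge3$, let $Q$ be the squared norm of the first two coordinates of $U$. Then $\Pr(Q\ge q)=(1-q)^{(d-2)/2}$ for $q\in[0,1]$, and the polar angle of these coordinates is uniform and independent of $Q$.

(i) Choose $d_0\ge3$ with $(1+\alpha)(1-2/d_0)\ge1+\alpha/2$. If $(1+\alpha)t\ge1$, then $|\xi|\le\tau$ surely. This covers $d\le d_0$ for large $n$. In the remaining case, Bernoulli's inequality gives
$$\Pr(|\xi|>\tau)\le(1-(1+\alpha)t)^{(d-2)/2}\le(1-t)^{(1+\alpha)(d-2)/2}\le n^{-1-\alpha/2}.$$
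Every moment of $\xi$ is bounded uniformly in $d$, so Hölder's inequality proves the claim.

(ii) Take $\varphi\in(0,\pi/2)$ with $\cos^2\varphi=1-\alpha$. If $Q\ge(1-\alpha)t$ and the angle lies in $[-\varphi,\varphi]$, then $\xi\ge\tau$. Since $1-(1-\alpha)t\ge(1-t)^{1-\alpha}$, this event has probability at least $(\varphi/\pi)n^{-(1-\alpha)}$. ∎

### A.2 Lemma 3.5

Call the two mixtures $P$ and $Q$. Write $\Delta=\Delta(P,Q)$ and $\phi=(p-q)/(p+q)$. Then $|\phi|\le1$ and
$$\mathbb E_P\phi-\mathbb E_Q\phi=\mathbb E_P\phi^2+\mathbb E_Q\phi^2=\Delta.$$
Let $m=2\lfloor n/2\rfloor\ge2n/3$. Form one dataset from $m/2$ copies each of $z_1,z_2$, and another from $m/2$ copies each of $z_3,z_4$. If $n$ is odd, append $0$ to both. The two datasets have the same mean.

The two expectations of $\sum_i\phi(Y_i)$ differ by $m\Delta$, and its two variances sum to at most $m\Delta+2$. Thresholding at the midpoint and applying Chebyshev's inequality gives
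$$1-\mathsf{Leak}_n\le\frac{4(m\Delta+2)}{(m\Delta)^2}.$$
Either $m\Delta<2$, or the right side is at most $8/(m\Delta)$. In both cases $m\Delta\le8/(1-\mathsf{Leak}_n)$. ∎

### A.3 Lemma 3.6

Let $U,U'$ be independent and uniform on the sphere. Given $U+U'$, let $(W,W')$ be a conditionally independent copy of $(U,U')$. All four points are uniform, and $W+W'=U+U'$. Norms of functions below are taken in $L^2$ of the uniform measure.

**Lemma A.1.** Let $d\ge8$ and $f\in L^2$, and let $g$ be the component of $f$ orthogonal to the affine functions. Then
$$\|g\|^2\le\mathbb E\big(f(U)+f(U')-f(W)-f(W')\big)^2 .$$

*Proof.* The affine part cancels, so the right side equals
$$2\,\mathbb E\,\mathrm{Var}\big(g(U)+g(U')\mid U+U'\big)=4\|g\|^2-8\,\mathbb E\big(\mathbb E[g(U)\mid U+U']\big)^2 .$$
Write $U+U'=2tM$ with $\|M\|=1$. Then $t^2=(1+w)/2$, where $w=\langle U,U'\rangle$. The direction $M$ is uniform and independent of $t$. Given both, $U$ is uniform on the section $\langle u,M\rangle=t$.

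Expand $g=\sum_{j\ge2}g_j$ in spherical harmonics. The Funk–Hecke formula gives
$$\mathbb E[g(U)\mid U+U']=\sum_{j\ge2}P_j(t)\,g_j(M),$$
where $P_j$ is the Gegenbauer polynomial normalized by $P_j(1)=1$. Laplace's formula reads $P_j(t)=\mathbb E_s(t+\mathrm i\sqrt{1-t^2}\,s)^j$, where $s$ is a coordinate of a uniform point of $\mathbb S^{d-2}$. Hence, for $j\ge2$,
$$|P_j(t)|\le t^2+\frac{1-t^2}{d-1}=\frac{d+(d-2)w}{2(d-1)}.$$
Since $\mathbb Ew=0$ and $\mathbb Ew^2=1/d$, we get $\mathbb EP_j(t)^2\le\frac{d^2+d}{4(d-1)^2}\le\frac38$. Orthogonality of the $g_j$ completes the proof. ∎

**Step 1: Conditioning on the message.** Fix $x_0$ and $r$. Put $\nu(y)=\mathbb E\,\mathcal R_{x_0+rU}(y)$. For $\nu$-almost every $y$, define
$$f(u)=\mathcal R_{x_0+ru}(y)/\nu(y).$$
Then $f\ge0$, $\mathbb Ef(U)=1$, and $\mathbb E[U\mid Y=y]=\mathbb E[Uf(U)]$. Let $f^e(u)=\frac12(f(u)+f(-u))$, $F=\frac12(f(U)+f(U'))$ and $F'=\frac12(f(W)+f(W'))$. Set
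$$D_1(y)=\mathbb E\frac{(f^e(U)-1)^2}{f^e(U)+1},\qquad D_2(y)=\mathbb E\frac{(F-F')^2}{F+F'} .$$
Lemma 3.5 gives $\int D_2\,d\nu\le\kappa$. All antipodal pairs $x_0\pm ru$ have the same sum, and $\nu$ is the average of their message mixtures. Lemma 3.5 and convexity therefore also give $\int D_1\,d\nu\le\kappa$.

**Step 2: Truncation.** Let $\tilde f=\min(f,4)$ and $a=\mathbb E[U\tilde f(U)]$. Wherever $f>4$, we have $f^e\ge f/2>2$, and so
$$\frac{(f^e-1)^2}{f^e+1}\ge\frac{f^e-1}3\ge\frac{f-2}6 .$$
Consequently $\Pr(f(U)>4)\le3D_1$, and
$$\|\mathbb E[Uf(U)]-a\|\le\mathbb E(f-\tilde f)\le\min(1,6D_1)\le\sqrt{6D_1}.\tag{4}$$
Decompose $\tilde f(u)=m+d\langle a,u\rangle+g(u)$, where $m=\mathbb E\tilde f\le1$ and $g$ is orthogonal to the affine functions.

For $d\ge8$, apply Lemma A.1 to $\tilde f$. If all four values of $f$ are at most $4$, the square in that lemma equals $4(F-F')^2\le32(F-F')^2/(F+F')$. The complementary event has probability at most $12D_1$, and on it the square is at most $64$. Thus
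$$\|g\|^2\le32D_2+768D_1,\qquad\int\|g\|^2\,d\nu\le800\kappa .$$

**Step 3: Positivity.** Suppose $a\ne0$. The cap $\langle a,u\rangle\le-\tau\|a\|/\sqrt d$ has measure $\Pr(\xi\ge\tau)$. On this cap, $\tilde f\ge0$ forces $g\ge\tau\sqrt d\,\|a\|-1$. Hence
$$\|a\|\le\frac1{\tau\sqrt d}\Big(1+\frac{\|g\|}{\sqrt{\Pr(\xi\ge\tau)}}\Big),$$
which also holds when $a=0$. Combining this with (4) and the triangle inequality in $L^2(\nu)$ proves (1).

For (2), Bessel's inequality gives
$$d\|a\|^2\le\|\tilde f-1\|^2\le5\,\mathbb E\frac{(f-1)^2}{f+1}.$$
The $\nu$-integral of the right side is $5\,\mathbb E\Delta(\mathcal R_{x_0+rU},\nu)$, which is at most $10v_*$ by convexity. Now use (4) again. ∎

### A.4 Lemma 3.7

Assume $\mathsf{Err}_n<\infty$. Let $X_0,\dots,X_n$ be independent with density proportional to $(1-\|x\|^2)_+^k$. This density is $C^1$, and its negative logarithmic gradient is $\psi(x)=2kx/(1-\|x\|^2)$. Since $\|X_0\|^2\sim\mathrm{Beta}(d/2,k+1)$,
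$$F_k:=\mathbb E\|\psi(X_0)\|^2=\frac{k\,d\,(d+2k)}{k-1}.$$
Set $\theta=rX_0$ and $x_i=\theta+(1-r)X_i\in\mathbb B$. Let $\hat\theta$ be the analyzer's output on this dataset, and put
$$\Psi=\frac{\psi(X_0)}r-\frac1{1-r}\sum_{i=1}^n\psi(X_i).$$
This is the negative $\theta$-gradient of the joint log-density of $(\theta,x_{1:n})$. Given $x_{1:n}$, the output is independent of $\theta$. Integration by parts in $\theta$ therefore gives $\mathbb E\langle\theta-\hat\theta,\Psi\rangle=d$.

In this identity we may replace $\Psi$ by its conditional expectation given $\theta$ and the unshuffled messages. Given $\theta$, the vectors $\mathbb E[\psi(X_i)\mid\theta,Y_i]$ are independent and centered. Moreover, $\psi(X_i)$ is a function of $\|X_i\|$ times an independent uniform direction. Conditioning further on $\|X_i\|$ and using Jensen's inequality yields
$$\mathbb E\big\|\mathbb E[\psi(X_i)\mid\theta,Y_i]\big\|^2\le F_kJ .$$
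By Cauchy–Schwarz,
$$d^2\le\mathbb E\|\hat\theta-\theta\|^2\cdot F_k\Big(\frac1{r^2}+\frac{nJ}{(1-r)^2}\Big).$$
Finally, $\mathbb E\|\bar x-\theta\|^2\le1/n$, so $\mathbb E\|\hat\theta-\theta\|^2\le(\sqrt{\mathsf{Err}_n}+n^{-1/2})^2$. ∎

### A.5 Proposition 3.8

Write $A=1-\gamma$. BMG has $n\,\mathsf{Err}_n=d\sigma_0^2/A^2+\gamma/A$. Hence $\sigma_0\le A\sigma$ and $1/A\le1+d\sigma^2$.

Compare the zero dataset with $\lfloor n/2\rfloor$ copies each of $\pm e_1$, padded by $0$. The expectations of $\sum_i\langle Y_i,e_1\rangle^2$ differ by at least $(n-1)A$, and each variance is at most $n(3\sigma_0^4+6A\sigma_0^2+A)$. Chebyshev's inequality gives $1-\mathsf{Leak}_n=O((1+\sigma^4+d\sigma^2)/n)$. ∎

### A.6 Proposition 4.1

Every mixture of the laws $\mathcal R_x$ has $\mu$-density at least $1-b$, and $\int u_x^2\,d\mu\le\lambda^{-2}$. So Lemma 2.2 applies with the stated $\beta$. Let $\bar{\mathcal R}=\frac1n\sum_i\mathcal R_{x_i}$. For $\beta\le1/2$ we obtain
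$$\mathrm{TV}(\mathcal M(x_{1:n}),\bar{\mathcal R}^{\otimes n})\le\tfrac12\sqrt{20\beta^2}=\sqrt5\,\beta.$$
For $\beta>1/2$ this bound is trivial.

Each $u_x$ is within $\sqrt\omega/\lambda$ of $\langle x,\cdot\rangle/\lambda$ in $L^2(\mu)$. The linear parts of $\bar{\mathcal R}$ and $\mathcal R_{\bar x}$ agree, so $\chi^2(\bar{\mathcal R}\|\mathcal R_{\bar x})\le4\omega\beta$. Relative entropy is at most $\chi^2$ and is additive over products. Pinsker's inequality then gives $\mathrm{TV}(\bar{\mathcal R}^{\otimes n},\mathcal R_{\bar x}^{\otimes n})\le\sqrt{2n\omega\beta}$. ∎

### A.7 Proposition 4.2

All Brownian motions have unit variance. If $W$ has drift $s$, then $t\mapsto W(L^2t)/L$ has drift $Ls$. We call this *rescaling by $L$*. It multiplies observation times by $L^2$.

**Lemma A.2.** For every $\alpha>0$ there are $\rho\in(0,1)$ and a randomized procedure with the following property. It observes a Brownian motion with unknown drift $s$ up to a stopping time $T$ and outputs a sign $B$. For $|s|\le\rho$, we have $\mathbb EB=s$ and $\mathbb ET\le1+\alpha$, and $T$ has exponential tails uniformly in $s$.

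*Proof.* Successive runs use fresh increments of the motion. The sign at the exit from $[-a,a]$ has mean $\tanh(as)$. The exit time has mean $a\tanh(as)/s\le a^2$ and uniformly exponential tails.

Apply Lemma 2.3 to exit signs with $a=1$, using $f(p)=\frac12(1+\operatorname{artanh}(2p-1))$ on $[1/4,3/4]$. This produces a sign of mean exactly $s$ for $|s|\le1/2$. Its duration has uniformly exponential tails. Indeed, if the duration exceeds $t$, then either more than $\epsilon t$ exits were used or the first $\lfloor\epsilon t\rfloor$ exit times sum to more than $t$. For a small constant $\epsilon$, both events are exponentially unlikely. Let $C_0$ bound the mean duration. Rescaling by $L$ gives an *$L$-sign*, which has mean $Ls$ and mean duration at most $C_0L^2$ whenever $|s|\le1/(2L)$.

Set $a=1+\alpha/2$, and expand near zero
$$s-\frac{\tanh(as)}a=\sum_{j\ge3}g_js^j .$$
The series starts at degree three. We can therefore choose $L\ge1$ so large that $1/L$ is inside its disc of convergence and
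$$\sum_{j\ge3}|g_j|L^{-j}\le1-\frac1a,\qquad C_0\sum_{j\ge3}j\,|g_j|L^{2-j}\le\frac\alpha2 .$$
The procedure chooses one of the following branches.

- With probability $1/a$, output the exit sign from $[-a,a]$.
- With probability $|g_j|L^{-j}$, output $\operatorname{sgn}(g_j)$ times the product of $j$ independent $L$-signs.
- With the remaining probability, output a fair sign.

For $|s|\le\rho:=1/(2L)$, the output has mean $\tanh(as)/a+\sum_jg_js^j=s$. The mean duration is at most $a+\alpha/2$. The probabilities $|g_j|L^{-j}$ decay geometrically, so the tail argument above applies again. ∎

**Step 1: A pilot estimate.** Put $\alpha=\zeta/5$ and $N=(1+4\alpha)n$. The given observation has covariance $\lambda^2I_d/((1+5\alpha)n)$. It can be split into independent observations
$$\hat\theta\sim\mathcal N\Big(\theta,\frac{\lambda^2}{\alpha n}I_d\Big),\qquad G\sim\mathcal N\Big(\theta,\frac{\lambda^2}NI_d\Big),$$
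because it has the law of their precision-weighted average, which is a sufficient statistic. Condition on $\hat\theta$ and put $h=(\theta-\hat\theta)/\lambda$. The simulator then holds
$$H=(G-\hat\theta)/\lambda\sim\mathcal N(h,I_d/N).$$

**Step 2: An ideal experiment.** Draw $V_1,\dots,V_n$ independently from $\mu$. Put $\hat u_i=\langle\hat\theta,V_i\rangle/\lambda$ and $s_i=\langle h,V_i\rangle$, and let $W_i$ be independent Brownian motions with drifts $s_i$. Process $i=1,\dots,n$ as follows.

- If $|\hat u_i|\ge1$, abort.
- With probability $|\hat u_i|$, set $B_i=\operatorname{sgn}\hat u_i$.
- Otherwise obtain $B_i$ by applying Lemma A.2 to $W_i$ rescaled by $k_i=1/(1-|\hat u_i|)$.

Let $t_i$ be the time for which $W_i$ has been observed, and let $M=\sum_it_iV_iV_i^\top$. Abort as soon as $\|M\|$ reaches $N$. Output $(B_iV_i)_{i\le n}$ if no abort occurs, and a fixed transcript otherwise.

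**Step 3: $H$ generates the ideal experiment exactly.** All observation times are bounded, and $M\preceq NI_d$. At the end of the experiment, draw $G'\sim\mathcal N((NI_d-M)h,\ NI_d-M)$, and put $S=\sum_iW_i(t_i)V_i+G'$.

The rules of the experiment do not involve $h$. By Girsanov's formula, the likelihood ratio of everything observed, relative to $h=0$, is
$$\exp\Big(\sum_i\big(s_iW_i(t_i)-\tfrac12s_i^2t_i\big)+\langle h,G'\rangle-\tfrac12h^\top(NI_d-M)h\Big)=e^{\langle h,S\rangle-N\|h\|^2/2}.$$
This has expectation one under $h=0$ for every $h\in\mathbb R^d$. Thus $S\sim\mathcal N(0,NI_d)$ under $h=0$, and $S\sim\mathcal N(Nh,NI_d)$ in general. By the factorization theorem, the conditional law of the experiment given $S$ does not depend on $h$. The simulator samples from this law at $S=NH$.

**Step 4: The signs are correct.** Let $\epsilon_n=\sqrt{d\log n/n}\to0$. Since $\mathbb E\|h\|^2=d/(\alpha n)$, we have $\|h\|^2\le\epsilon_n/\log n$ with probability $1-o(1)$. Fix such an $h$.

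Call $i$ *good* if $|\langle\theta,V_i\rangle|\le\tau\|\theta\|$ and $|s_i|\le\rho(1-b)/2$. By the hypothesis on $\tau$ and the sub-Gaussian tail of $\xi$, all indices are good with probability $1-o(1)$. For a good index,
$$|\hat u_i|\le\frac{1+b}2,\qquad k_i\le\frac2{1-b},\qquad|k_is_i|\le\rho.$$
When its procedure is run to completion, its sign therefore has conditional mean
$$\hat u_i+(1-|\hat u_i|)k_is_i=\hat u_i+s_i=u_\theta(V_i).$$
Run every good index to completion, and give every other index a fresh sign of mean $u_\theta(V_i)$. The resulting messages have law exactly $\mathcal R_\theta^{\otimes n}$. They agree with the output of the ideal experiment if all indices are good and $\|M\|$ never reaches $N$.

**Step 5: The budget suffices.** Let $T_i$ be the full observation time of a good index, and put $T_i=0$ for other indices. The pairs $(T_i,V_i)$ are i.i.d. Use $e^y-1\le y+y^2e^y$ for $y\ge0$, the bound on $k_i$, and Lemma A.2. These give constants $c,C>0$ such that, for good $i$,
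$$\mathbb E[e^{cT_i}-1\mid V_i]\le c(1+2\alpha)k_i^2\le c(1+2\alpha)(1+C|\hat u_i|).$$
For every unit vector $w$, Cauchy–Schwarz gives
$$\mathbb E[\,|\hat u_i|\langle w,V_i\rangle^2]\le\sqrt3\,(1/\lambda+\|h\|)=o(1).$$
Since $V_iV_i^\top/d$ is a projection, for large $n$ we obtain
$$\mathbb E\,e^{cT_iV_iV_i^\top/d}=I_d+\tfrac1d\,\mathbb E[(e^{cT_i}-1)V_iV_i^\top]\preceq\Big(1+\frac{c(1+3\alpha)}d\Big)I_d .$$
Lemma 2.4 now yields
$$\Pr\Big(\Big\|\sum_iT_iV_iV_i^\top\Big\|\ge N\Big)\le d\,e^{-c\alpha n/d}\to0.$$
All these bounds are uniform in $\theta$. ∎

### A.8 Proposition 4.3

Let user 1 hold $x$ or $\perp$, and fix the other inputs. Generate the transcript by drawing i.i.d. directions $V_j$ for the $n$ positions and assigning users to positions by a uniform permutation $\pi$.

**Step 1: Side information.** We adapt the blanket decomposition of [2], conditionally on the directions. A user $i\ge2$ at position $j$ is *active* with probability $|u_{x_i}(V_j)|$. If active, the user takes the sign of $u_{x_i}(V_j)$. Otherwise the user takes a fair sign.

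Reveal all directions, the set of active users, and their positions. The law of this information $\mathcal F$ does not depend on the input of user 1. Let $K$ be the number of active users, and let $\mathcal I$ be the set of all other users, including user 1.

Given $\mathcal F$, an assignment of $\mathcal I$ to the remaining positions has probability proportional to $\prod_{i\in\mathcal I}A_{i\pi(i)}$. Here $A_{1j}=1$, and $A_{ij}=1-|u_{x_i}(V_j)|$ for $i\ge2$. Put $w_j=\Pr(\pi(1)=j\mid\mathcal F)$. Under $\perp$, the remaining signs $B_j$ are independent and fair. Under $x$, their likelihood ratio is $1+S$, where
$$S=\sum_jw_j\,u_x(V_j)\,B_j .$$
The law of $S$ under $\perp$ is symmetric. By data processing, both directed divergences in the privacy profile are at most $e^\varepsilon\,\mathbb E(S-t)_+$, where $t=1-e^{-\varepsilon}$.

**Step 2: Bounding the weights.** Fix a remaining position $j$. Every assignment arises exactly once by taking an assignment $\pi$ with $\pi(1)=j$ and exchanging the positions of user 1 and some $i\in\mathcal I$, possibly $i=1$. The exchange multiplies the weight by $A_{ij}/A_{i\pi(i)}\ge A_{ij}$. Hence
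$$1\ge w_j\sum_{i\in\mathcal I}A_{ij}\ge w_j\big(n-K-n\bar u(V_j)\big),\qquad\bar u:=\frac1n\sum_{i\ge2}|u_{x_i}|\le b .$$

Fix $\alpha\in(0,(1-b)/2)$ with $(1-\alpha)^{-2}+2\alpha\le1+\zeta/2$. Users are active independently, each with probability at most $1/\lambda$. So $K\le\alpha n$ except with probability $e^{-\Omega(n)}$. The i.i.d. variables
$$\frac{\lambda^2u_x(V_j)^2}{(1-\alpha-\bar u(V_j))^2}\le\langle x,V_j\rangle^2\big((1-\alpha)^{-2}+C\bar u(V_j)\big),\qquad j\le n,$$
are uniformly sub-exponential. Their mean is at most $(1-\alpha)^{-2}+C\sqrt3/\lambda$. By Bernstein's inequality, except with probability $e^{-\Omega(n)}$,
$$\sum_jw_j^2\,u_x(V_j)^2\le v_0:=\frac{1+\zeta/2}{n\lambda^2}.$$

**Step 3: Comparison.** On this event, Hoeffding's inequality gives $\mathbb E[(S-t)_+\mid\mathcal F]\le(v_0/t)e^{-t^2/(2v_0)}$. Off the event we use $|S|\le\sqrt d/\lambda$.

Put $m=1/(\sigma\sqrt n)$, $z=\varepsilon_n/m$ and $q=(1+\zeta)/(1+\zeta/2)>1$. Then $z\to\infty$, $z^2=o(n)$, $v_0=m^2/q$ and $t\sim mz$. Therefore
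$$\delta_{\mathcal M}(\varepsilon_n)\le m\big(e^{-(q-o(1))z^2/2}+e^{-\Omega(n)}\big).$$
On the other hand, for a standard Gaussian $Z$,
$$\delta_{\mathsf{GM}(\sigma)}(\varepsilon_n)=\mathbb E\big(e^{mZ-m^2/2}-e^{mz}\big)_+\ge m\Pr(Z\ge z+2)=m\,e^{-(1+o(1))z^2/2}.$$
The second bound exceeds the first for large $n$. ∎

### A.9 Theorem 3.3

**Part (a).** Suppose that along a subsequence some protocols have $\mathsf{Err}_n\le d\sigma^2/n$ and leakage bounded away from one. Then $\kappa=O(1/n)$. Take $\tau=(1-\eta/2)\sigma_*$.

Lemma 3.4(ii) gives $\kappa/\Pr(\xi\ge\tau)\to0$. Since $\sigma_*^2\le2\log n$, we also have $\kappa d\tau^2\to0$. By (1),
$$J\le J_0=\frac{1+o(1)}{d\tau^2},\qquad nJ_0\to\infty .$$
Apply Lemma 3.7 with $k=\lceil\sqrt d\,\rceil$ and $r=(nJ_0)^{-1/4}$. It gives $\sqrt{n\,\mathsf{Err}_n}\ge(1-o(1))\tau\sqrt d-1$, which contradicts $\sigma\le(1-\eta)\sigma_*$.

**Part (b).** Use Algorithm 1 with $\lambda=\sigma/(1+\eta/3)$ and $b=(1+\eta/3)^2/(1+\eta)<1$. Then $\tau\ge(1+\eta/3)\sigma_*$, so Lemma 3.4(i) gives $n\omega=o(\tau^{-2})$. Since $\sigma_*^2\ge3/4$ for $n\ge2$, it follows that $c_\tau\to1$. By (3), $\mathsf{Err}_n\le d\sigma^2/n$ for large $n$. Proposition 4.1 and the triangle inequality give $\mathsf{Leak}_n=O_\eta(\sigma^{-2})$.

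**Part (c).** We may assume $\mathsf{Leak}_n\le1/2$, so that $\kappa\le24/n$. Lemma 3.7 with $k=2$ and $r=1/2$, followed by (2), gives
$$\frac n{160\,d\sigma^2}\le1+nJ\le289+\frac{20\,nv_*}d .$$
For large $n$ there are therefore inputs $x,x'$ whose message laws $P,Q$ satisfy $v:=\frac12\Delta(P,Q)\ge10^{-4}\sigma^{-2}$. Note that $v\le1$ and $nv^3\to\infty$.

Let $\phi=(p-q)/(p+q)$, $R=(P+Q)/2$ and $R'=\mathcal R_{(x+x')/2}$. Then $\mathbb E_R\phi=0$, $\mathbb E_R\phi^2=v$ and $\mathbb E_P\phi=-\mathbb E_Q\phi=v$. Thus
$$\tfrac12(\mathrm{Var}_P\,\phi+\mathrm{Var}_Q\,\phi)=v-v^2 .$$
For $j=1,2$, Lemma 3.5 and Cauchy–Schwarz give
$$|\mathbb E_{R'}\phi^j-\mathbb E_R\phi^j|\le\sqrt{\kappa(v+\mathbb E_{R'}\phi^2)}.$$
Since $\kappa=o(v)$, it follows that $\mathrm{Var}_{R'}\phi=v+O(\sqrt{v/n})=v+o(v^2)$.

Set $t=(nv)^{-1/2}$. Under each of $P,Q,R'$, with $\phi'$ an independent copy of $\phi$,
$$|\mathbb Ee^{\mathrm it\phi}|^2=\mathbb E\cos\big(t(\phi-\phi')\big)=1-t^2\,\mathrm{Var}\,\phi+O(t^4v),$$
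and $nt^4v=o(v)$. Compare two datasets with mean $(x+x')/2$. The first has $\lfloor n/2\rfloor$ copies each of $x$ and $x'$, padded by the midpoint. The second consists entirely of midpoints. The modulus of $\mathbb E\exp(\mathrm it\sum_i\phi(Y_i))$ is $e^{-(1-v)/2+o(v)}$ on the first and $e^{-1/2+o(v)}$ on the second. Their difference is $\Omega(v)$, and it is at most $2\,\mathsf{Leak}_n$. ∎

### A.10 Theorem 3.2

**Sufficiency.** Given $\eta\in(0,1)$, put $\zeta=\eta/2$. Use Algorithm 1 with
$$\lambda^2=(1+\zeta)\sigma^2,\qquad b^2=\frac{1+\zeta/2}{1+\zeta}.$$
Eventually $\tau^2\ge(1+\zeta/4)\sigma_*^2$, so Lemma 3.4(i) gives $n\omega\to0$ and $n\Pr(|\xi|>\tau)\to0$. Equation (3) gives the accuracy. Propositions 4.1 and 4.2 give the simulation, and Proposition 4.3 gives the privacy profile.

**Necessity.** The law of $\mathsf{GM}(\sigma)$ depends only on $\bar x$, so the protocols in Definition 3.1 have $\mathsf{Leak}_n\to0$. If $\sigma$ were bounded along a subsequence, this would contradict Theorem 3.3(c), applied with a sufficiently large constant noise level. Hence $\sigma\to\infty$.

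Suppose finally that $\sigma\le(1-\eta)\sigma_*$ along a subsequence, for some $\eta\in(0,1)$. Along it, $d\ge\sigma_*^2\to\infty$. The protocols of Definition 3.1 for this $\eta$ have
$$\mathsf{Err}_n\le(1+\eta)(1-\eta)^2\,d\sigma_*^2/n\le(1-\eta)\,d\sigma_*^2/n.$$
Theorem 3.3(a) then forces $\mathsf{Leak}_n\to1$, a contradiction. ∎
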